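**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Log-Star Lower Bound for the Optimal Control Problem with State Constraints and Degenerate Jump Control

Wei's maximum principle for forward-backward stochastic systems with jumps and a convex terminal state constraint assumes that the control can prescribe the jump coefficient. We show that this assumption cannot be removed, and we measure the failure. For finitely many types of uncontrolled affine jumps, a square-integrable drift forces a hierarchy of hidden constraints. We prove a quantitative form of this fact and, when the drift is fully controlled, a matching construction. We apply both to a scalar linear quadratic model with jumps $x\mapsto\gamma x-1$ and constraint $x(1)\ge0$. For $\gamma>1$, the unique optimal control has no multiplier for this constraint, even an abnormal one. Multipliers of $L^2$ norm at most $R$, or penalties of weight $R$, leave a gap of exact order $\gamma^{-\Lambda(R)}$, where $\Lambda(R)=\log^*R-\log^*\log^*R$. The same rate, with $R=1/\alpha$, holds when a jump control of strength $\alpha\to0$ is added. For $\gamma=1$, the square root of the optimal cost is then $\Lambda(1/\alpha)+O(1)$.

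## 1. Introduction

A solvency requirement asks that wealth end in a given set almost surely. When wealth can jump, a loss may arrive so close to the horizon that trading at a finite rate cannot repair it cheaply. It therefore matters whether the jumps themselves can be hedged. In this paper, we study what happens when they can be hedged only weakly, or not at all.

A standard approach to almost sure terminal constraints regards the terminal state as the control of a backward stochastic differential equation (BSDE, for short); see El Karoui et al. [1], Bielecki et al. [2], Ji and Zhou [3], and Ji and Wei [4]. Wei [5] extended it to fully coupled forward-backward equations (FBSDEs, for short) with jumps. Assumption (H₄) of [5] requires one control to act invertibly on the diffusion coefficient and another on the jump coefficient. Other approaches dualize the constraint, as in Zhang and Zhang [6], or penalize it, as in Kruse and Popier [7] and Ackermann et al. [8].

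For drift control with quadratic cost, Bank et al. [9] showed that a random target is reachable only if information about it does not arrive too late. Dolinsky et al. [10] solved a problem with an inequality constraint and Brownian noise. The work closest to ours is that of Cacitti-Holland et al. [11], who found that jumps can propagate the terminal singularity of a Riccati BSDE. Thus it is known that jumps can create an additional constraint. We determine the scale at which each of an unbounded number of such constraints takes effect.

Our main result concerns the problem of minimizing $\mathbb E\int_0^1(u^2+v^2)\,dt$ subject to $x(1)\ge0$ and

$$
dx=v\,dt+u\,dB+\big((\gamma-1)x(t-)-1\big)\,dN+\alpha v\,d\tilde N,\qquad x(0)=0. \tag{1}
$$

Here $N$ is a Poisson process of intensity one. For $\alpha>0$, this is the forward part of a system satisfying all the assumptions of [5]. For $\alpha=0$, only the jump half of (H₄) fails.

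Take $\gamma=2$ and $\alpha=0$. There is a unique optimal control, and the maximum principle fails for it. To approximate the optimal value within $\tau$ by duality or penalization, the multiplier norm or penalty weight must be a tower of exponentials of height at least $\log_2(1/\tau)-O(1)$. The convergence is therefore slower than the reciprocal of every iterated logarithm, although the problem is scalar, has constant coefficients and has a strongly convex cost. The optimal values for $\alpha>0$ converge just as slowly as $\alpha\to0$. Theorem 7 gives matching upper and lower bounds for every $\gamma>0$. To our knowledge, these rates are new.

The proof has two parts. First, we test the state against a martingale that inserts one extra jump near the horizon, and we repeat this on a tower of time scales. A single step is a Poisson counterpart of the change of measure in [10, Lemma 3.2]. Second, we construct a control that repairs a jump unless it arrives after a deadline, and that moves the deadline after each unrepaired jump. The sets that appear come from the usual iteration for maximal invariant sets [12]. The number of iterations plays a role like that of Sturm's singularity degree [13].

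Section 2 contains the formulation and the two general estimates, with a consequence for compact constraints. Section 3 treats the linear quadratic model and its maximum principle.

## 2. Preliminaries

Fix $T>0$. The filtration $(\mathcal F_t)$ is the completed natural filtration of the following independent processes:

(i) a $d$-dimensional Brownian motion $B$;

(ii) Poisson processes $N_1,\dots,N_l$ with intensities $\lambda_i>0$.

Put $\tilde N_i(t)=N_i(t)-\lambda_it$ and $\lambda=\sum_i\lambda_i$. We write $\|\xi\|^2=\mathbb E|\xi|^2$ for a random variable and $\|v\|^2=\mathbb E\int_0^T|v|^2dt$ for a process. The space $\mathcal M^2$ consists of the predictable processes with finite norm. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

Let $\log^{(k)}$ be the $k$-fold iterated logarithm. Define

$$
\operatorname{tow}(0)=1,\qquad \operatorname{tow}(j+1)=e^{\operatorname{tow}(j)},\qquad \log^*R=\min\{j\ge0: R\le \operatorname{tow}(j)\}.
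$$

To each $\delta\in(0,1)$ we attach the time scales

$$
\delta_0=\delta,\qquad \delta_{j+1}=e^{-1/\delta_j}.
$$

Since $0\le\log R\le R/2$ for $R\ge1$, and $\log^*(e^R)=1+\log^*R$, they satisfy

$$
\delta_{j+1}\le\delta_j^2,\qquad \frac1{2\delta_j}\le\log\frac{\delta_j}{\delta_{j+1}}\le\frac1{\delta_j},\qquad \log^*\frac1{\delta_k}=k+\log^*\frac1\delta. \tag{2}
$$

### 2.1. Problem Formulation

We assume the following throughout.

(A₁) The set $K\subseteq\mathbb R^n$ is nonempty, closed and convex. Its distance function is $d_K$.

(A₂) The jump maps $\theta_i(x)=\Theta_ix+c_i$ are affine, and $\ell>0$ bounds the operator norms of the $\Theta_i$.

Let $K_k$ be the set of points that every composition of at most $k$ jump maps sends into $K$. The empty composition is included, so $K=K_0\supseteq K_1\supseteq\cdots$. Put $K_\infty=\bigcap_kK_k$.

Our necessary condition applies to any process

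$$
dx=b(t)\,dt+\sigma(t)\,dB+\sum_i\big(\theta_i(x(t-))-x(t-)+r_i(t)\big)\,d\tilde N_i,\qquad x(0)=a\in\mathbb R^n, \tag{3}
$$

with $b,\sigma,r=(r_i)\in\mathcal M^2$. Such a process satisfies $\mathbb E\sup_t|x(t)|^2<\infty$.

**Remark 1.** With finitely many marks, the forward component of every controlled FBSDE in [5] has the form (3). The processes $b$ and $\sigma$ may depend nonlinearly on the controls and on the backward variables. The remainder $r$ measures how far the jumps are from being uncontrolled and affine.

Our construction applies to the system with fully controlled drift,

$$
dx=v\,dt+u\,dB+\sum_i\big(\theta_i(x(t-))-x(t-)\big)\,dN_i,\qquad x(0)=a. \tag{4}
$$

**Problem I.** Given $\varepsilon\ge0$, minimize $J(u,v)=\|u\|^2+\|v\|^2$ over $u,v\in\mathcal M^2$, subject to (4) and $\|d_K(x(T))\|\le\varepsilon$. Denote the infimum by $V(\varepsilon)$.

In Subsections 2.2 and 2.3, the constants $C$ and $\delta_*\in(0,\min\{T,1/e\})$ depend only on $T$, $\ell$ and the $\lambda_i$. In particular, they do not depend on $k$.

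### 2.2. Hidden Constraints

We first pass an estimate through one jump.

**Lemma 2.** *Let $x$ satisfy (3), and let $\varphi:\mathbb R^n\to[0,\infty)$ be convex and $1$-Lipschitz. For every $i$ and $0<\delta<\min\{1,T\}$,*

$$
\big\|\varphi(\theta_i(x(T-\delta)))\big\|\le C\sqrt\delta\,\|b\|+\frac{C\delta}{\sqrt{\delta_1}}\Big(\|\varphi(x(T-\delta_1))\|+\|r\|\Big). \tag{5}
$$

*Proof.* Set $t_0=T-\delta$, $t_1=T-\delta_1$ and $L=\log(\delta/\delta_1)$. On $[t_0,t_1]$, define

$$
f(t)=\frac1{L(T-t)},\qquad m(t)=1+\frac1{\lambda_i}\int_{t_0}^tf\,d\tilde N_i .
$$

The martingale $m$ is independent of $\mathcal F_{t_0}$ and has mean one. Because $\int_{t_0}^{t_1}f\,dt=1$,

$$
m(t_1)=\frac1{\lambda_i}\int_{t_0}^{t_1}f\,dN_i\ge0 .
$$

Moreover, $\mathbb E\,m(t)^2=1+\lambda_i^{-1}\int_{t_0}^tf^2ds$ and $\int_{t_0}^tf^2ds\le L^{-2}(T-t)^{-1}$. From (2) we get

$$
\mathbb E\int_{t_0}^{t_1}m^2dt\le\delta+\frac1{\lambda_iL}\le C\delta,\qquad
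\mathbb E\,m(t_1)^2+\int_{t_0}^{t_1}f^2dt\le\frac{C\delta^2}{\delta_1}. \tag{6}
$$

Write $\mathbb E_0$ for conditional expectation given $\mathcal F_{t_0}$. In the product formula for $mx$, the local martingales are true martingales, by square integrability and the Burkholder–Davis–Gundy inequality. Hence

$$
\mathbb E_0[m(t_1)x(t_1)]=x(t_0)+\mathbb E_0\int_{t_0}^{t_1}\big[mb+f\,(\theta_i(x)-x+r_i)\big]dt.
$$

The map $\theta_i$ is affine, and $\mathbb E_0[x(t)-x(t_0)]=\mathbb E_0\int_{t_0}^tb\,ds$. So the right side equals $\theta_i(x(t_0))+Q$, where

$$
Q=\mathbb E_0\int_{t_0}^{t_1}\Big[m(t)b(t)+f(t)(\Theta_i-\mathrm{Id})\int_{t_0}^tb\,ds+f(t)r_i(t)\Big]dt .
$$

The conditional Cauchy–Schwarz inequality and (6) give

$$
\|Q\|\le C\sqrt\delta\,\|b\|+C\delta\,\delta_1^{-1/2}\|r\|.
$$

Finally, $m(t_1)$ is a conditional probability density. By Jensen's inequality,

$$
\begin{aligned}
\varphi(\theta_i(x(t_0)))&\le|Q|+\mathbb E_0\big[m(t_1)\varphi(x(t_1))\big]\\
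&\le|Q|+\|m(t_1)\|\big(\mathbb E_0\,\varphi(x(t_1))^2\big)^{1/2}.
\end{aligned}
$$

Taking norms and using (6) proves (5). $\square$

**Theorem 3.** *Let $x$ satisfy (3), and let $\vartheta$ be a composition of $k\ge0$ jump maps. For $0<\delta\le\delta_*$,*

$$
\big\|d_K(\vartheta(x(T-\delta)))\big\|\le\ell^k\sqrt\delta\left(C\|b\|+\frac{\|d_K(x(T))\|+\|r\|}{\sqrt{\delta_k}}\right). \tag{7}
$$

*In particular, if $r=0$ and $x(T)\in K$ a.s., then $x(T)\in K_\infty$ a.s.*

*Proof.* Write $\vartheta=\theta_{i_k}\circ\cdots\circ\theta_{i_1}$. Define $\varphi_k=d_K$ and $\varphi_j=\ell^{-1}\varphi_{j+1}\circ\theta_{i_{j+1}}$ for $j<k$. These functions are nonnegative, convex and $1$-Lipschitz, and $\varphi_0=\ell^{-k}d_K\circ\vartheta$. Put

$$
D_j=\delta_j^{-1/2}\big(\|\varphi_j(x(T-\delta_j))\|+\|r\|\big).
$$

By (2), $\delta_j^{-1/2}\|r\|\le\sqrt{\delta_j}\,D_{j+1}$. Lemma 2, applied with $\delta_j$ in place of $\delta$, therefore yields

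$$
D_j\le C\|b\|+C\sqrt{\delta_j}\,D_{j+1}.
$$

Choose $\delta_*$ so that $C\sqrt{\delta_*}\le1/2$. Then $D_0\le2C\|b\|+D_k$.

Next,

$$
x(T-\delta_k)=\mathbb E\Big[x(T)-\int_{T-\delta_k}^Tb\,dt\ \Big|\ \mathcal F_{T-\delta_k}\Big].
$$

By convexity, $\|d_K(x(T-\delta_k))\|\le\|d_K(x(T))\|+\sqrt{\delta_k}\,\|b\|$. This bounds $D_k$ and proves (7).

For the last assertion, fix $\vartheta$ and let $\delta\to0$, noting that $x(T-\delta)\to x(T)$ in $L^2$. $\square$

### 2.3. Construction of Controls

Theorem 3 shows that a terminal error of order $\sqrt{\delta_k}$ forces the constraints defining $K_k$ to hold approximately. We now show that aiming at a point of $K_k$ achieves an error of that order. Put

$$
\Delta(\xi)=\max_i|\theta_i(\xi)-\xi|.
$$

**Theorem 4.** *Let $k\ge0$, $\xi\in K_k$ and $0<\delta\le\delta_*$. There is $v\in\mathcal M^2$ such that the solution of (4) with $u=0$ satisfies*

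$$
\|v\|^2\le C|\xi-a|^2+C\Delta(\xi)^2\log\frac1\delta,\qquad \|d_K(x(T))\|\le C\Delta(\xi)\sqrt{\delta_k}. \tag{8}
$$

*Proof.* We define a counter $I$, a target $\zeta$ and a velocity $w$. They are constant between jumps and start from

$$
I(0)=0,\qquad\zeta(0)=\xi,\qquad w(0)=(\xi-a)/T.
$$

A jump of $N_i$ at time $t<T$ is *accepted* if $T-t<\delta_{I(t-)}$, and *repaired* otherwise. The updates are

$$
\begin{aligned}
\text{accepted:}\quad&(I,\zeta,w)\mapsto\big(I+1,\ \theta_i(\zeta),\ \Theta_iw\big),\\
\text{repaired:}\quad&(I,\zeta,w)\mapsto\Big(I,\ \zeta,\ \Theta_iw+\frac{\zeta-\theta_i(\zeta)}{T-t}\Big).
\end{aligned} \tag{9}
$$

Set $v(t)=w(t-)$ and $x(t)=\zeta(t)-(T-t)w(t)$. Between jumps, $\dot x=w$. Under either update, $x(t)=\theta_i(x(t-))$. Thus $x$ solves (4). Almost surely there are finitely many jumps and none at $T$, so $x(T)=\zeta(T)$.

Let $\beta=\ell+2$. The triangle inequality gives $\Delta(\theta_i(\zeta))\le\beta\Delta(\zeta)$, and hence $\Delta(\zeta(t))\le\beta^{I(t)}\Delta(\xi)$.

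Put $p_j=P(I(T)\ge j)$. By the compensation formula,

$$
p_{j+1}=\lambda\int_{T-\delta_j}^TP(I(t)=j)\,dt\le\lambda\delta_jp_j .
$$

Decrease $\delta_*$ so that $\lambda\beta^2\delta_*\le1/2$. Then

$$
\sum_{j\ge1}\frac{\beta^{2j}p_j}{\delta_{j-1}}\le\lambda\beta^2\sum_{j\ge1}(\lambda\beta^2\delta)^{j-1}\le2\lambda\beta^2. \tag{10}
$$

To estimate the energy, let

$$
G(t)=\mathbb E\big[\Delta(\zeta(t))^2\,\mathbf 1_{\{T-t\ge\delta_{I(t)}\}}\big].
$$

For $j\ge1$, the event $\{I(t)=j\}$ contributes to $G(t)$ only when $\delta_j\le T-t<\delta_{j-1}$. So (2) and (10) give

$$
\int_0^T\frac{G(t)}{T-t}\,dt\le\Delta(\xi)^2\Big(\log\frac T\delta+\sum_{j\ge1}\beta^{2j}p_j\log\frac{\delta_{j-1}}{\delta_j}\Big)\le C\Delta(\xi)^2\log\frac1\delta . \tag{11}
$$

On compact subintervals of $[0,T)$, $|w|$ grows at most exponentially in the number of jumps, so it has finite moments. By (9), compensation and Gronwall's inequality,

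$$
\mathbb E|w(t)|^2\le C|w(0)|^2+C\int_0^t\frac{G(s)}{(T-s)^2}\,ds .
$$

Integrating in $t$ and using (11) proves the first estimate in (8).

If $I(T)\le k$, then $\zeta(T)\in K$, because $\xi\in K_k$. If $I(T)=j>k$, then

$$
d_K(\zeta(T))\le|\zeta(T)-\xi|\le(1+\beta+\dots+\beta^{j-1})\Delta(\xi)\le\beta^j\Delta(\xi).
$$

Since $\delta_{j-1}\le\delta_k$ for $j>k$, the second estimate follows from (10). $\square$

### 2.4. Compact State Constraints

The two theorems determine the order of $V(\varepsilon)$ for every compact constraint.

**Corollary 5.** *Let $K$ be compact. If $K_\infty\ne\emptyset$, then $V(0)<\infty$. Otherwise $\kappa=\min\{k:K_k=\emptyset\}$ is finite, and*

$$
V(\varepsilon)\asymp\log^{(\kappa)}(1/\varepsilon)\qquad(\varepsilon\to0).
$$

*Proof.* Here the constants may depend on all the data. If $\xi\in K_\infty$, use (9) and accept every jump. The energy is finite and $x(T)\in K$.

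If $K_\infty=\emptyset$, compactness gives $1\le\kappa<\infty$. Apply Theorem 4 with $\xi\in K_{\kappa-1}$ and with $\delta$ determined by $\delta_{\kappa-1}=\varepsilon^3$. For small $\varepsilon$, this gives $V(\varepsilon)\le C\log^{(\kappa)}(\varepsilon^{-3})$.

Conversely, sum $d_K\circ\vartheta$ over all compositions $\vartheta$ of length at most $\kappa$. The sum is continuous, positive and coercive, so it is bounded below by some $c>0$. System (4) has the form (3) with $r=0$, and the standard estimate for linear equations gives $\|b\|\le C(1+\sqrt J)$. Choose $\delta$ with $\delta_\kappa=\varepsilon^2$. For every feasible control, Theorem 3 gives $c\le C\sqrt\delta\,(1+\sqrt J)$. For small $\varepsilon$, it follows that $J\ge c'/\delta=c'\log^{(\kappa)}(\varepsilon^{-2})$. $\square$

For example, unit downward jumps and $K=[0,D]$ give $\kappa=\lfloor D\rfloor+1$. In the next section, the sets $K_k$ never stabilize.

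## 3. Application: Stochastic LQ Control with Degenerate Jump Control

We turn to the linear quadratic (LQ, for short) model. Let $n=d=l=1$, $T=\lambda=1$ and $K=[0,\infty)$. Fix $\gamma>0$, and put $\theta(x)=\gamma x-1$ and $\ell=\gamma$. From now on, constants depend only on $\gamma$.

For $0\le\alpha\le1/2$, complete (1) to an FBSDE by

$$
dy=-\big(x+(\gamma-1)(y+q)\big)dt+z\,dB+q\,d\tilde N,\qquad y(1)=x(1).
$$

In compensated form, the forward drift, diffusion and jump coefficients are

$$
v+(\gamma-1)x-1,\qquad u,\qquad(\gamma-1)x-1+\alpha v .
$$

For increments $\hat x,\hat y,\hat q$ of the state variables, the expression in the monotonicity condition (H₁) of [5] is

$$
-\big(\hat x+(\gamma-1)(\hat y+\hat q)\big)\hat x+(\gamma-1)\hat x\hat y+(\gamma-1)\hat x\hat q=-\hat x^2 .
$$

So (H₁) holds, and the integrability and smoothness conditions (H₂) and (H₃) are immediate. Condition (H₄) holds with the constants $\alpha_1=1$ and $\alpha_2=\alpha$ whenever $\alpha>0$.

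**Problem II.** Minimize $J(u,v)=\|u\|^2+\|v\|^2$ over $u,v\in\mathcal M^2$, subject to (1) and $\|x(1)^-\|\le\varepsilon$. Denote the infimum by $V(\alpha,\varepsilon)$.

The case $\varepsilon=0$ is the almost sure constraint of [5]. Put $s_k=\sum_{j=1}^k\gamma^{-j}$. Then

$$
\theta^k(x)=\gamma^k(x-s_k),\qquad K_k=[s_k,\infty),\qquad s_k-\theta(s_k)=\gamma^{-k}. \tag{12}
$$

We also use the processes

$$
Z(t)=\gamma^{N(t)}e^{(1-\gamma^2)t},\qquad \bar v(t)=\frac{Z(t-)}{\|Z\|^2},\qquad \bar x(t)=-\frac{\gamma^{N(t)}}{\|Z\|^2}\int_t^1e^{(1-\gamma^2)s}ds .
$$

Since $\mathbb EZ(t)^2=e^{(1-\gamma^2)t}$, we have

$$
d\bar x=\bar v\,dt+(\gamma-1)\bar x(t-)\,dN,\qquad\bar x(0)=-1,\qquad\bar x(1)=0. \tag{13}
$$

For $\gamma\le1$, $K_\infty$ is empty, so $V(0,0)=\infty$ by Theorem 3. For $\gamma>1$, the problem has an explicit solution.

**Lemma 6.** *Let $\gamma>1$, $\alpha=\varepsilon=0$ and $s_\infty=1/(\gamma-1)$. The unique optimal control is $(u^*,v^*)=(0,s_\infty\bar v)$. Its terminal state is $x^*(1)=s_\infty$, and its cost is*

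$$
V^*=\frac{s_\infty^2}{\|Z\|^2}=\frac{\gamma+1}{(\gamma-1)(1-e^{1-\gamma^2})}.
$$

*Proof.* At a jump of (1), $Z$ becomes $\gamma Z$, and $s_\infty-x$ becomes $\gamma(s_\infty-x)-\alpha v$. For every $\alpha$ and every initial value, the product formula gives

$$
\mathbb E\big[Z(t)(s_\infty-x(t))\big]=s_\infty-x(0)-\big(1+\alpha(\gamma-1)\big)\,\mathbb E\int_0^tZv\,ds. \tag{14}
$$

When $\alpha=\varepsilon=0$, Theorem 3 forces $x(1)\ge s_\infty$. Hence $\mathbb E\int_0^1Zv\,dt\ge s_\infty$. By the Cauchy–Schwarz inequality, $J\ge V^*$, with equality only at $(0,s_\infty\bar v)$. By (13), this control has state $s_\infty(1+\bar x)$, so it is feasible. $\square$

### 3.1. Sharp Rates

Recall that $\Lambda(R)=\log^*R-\log^*\log^*R$. We can now prove the main theorem.

**Theorem 7.** *Fix $\gamma>0$. The following estimates hold for Problem II, uniformly over $\alpha,\varepsilon\ge0$ with $\rho=\alpha+\varepsilon$ positive and sufficiently small.*

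(i) *If $\gamma>1$, then $V^*-V(\alpha,\varepsilon)\asymp\gamma^{-\Lambda(1/\rho)}$.*

(ii) *If $\gamma=1$, then $\big|\sqrt{V(\alpha,\varepsilon)}-\Lambda(1/\rho)\big|\le5$.*

(iii) *If $\gamma<1$, then $V(\alpha,\varepsilon)\asymp\gamma^{-2\log^*(1/\rho)}$.*

*Proof.* Write $H=\log^*(1/\rho)$ and $\Lambda=H-\log^*H$. As $\rho\to0$, we have $H\to\infty$ and $\Lambda/H\to1$. Since $1/\rho>\operatorname{tow}(H-1)$,

$$
\rho A^H\to0\quad\text{for every constant }A>0. \tag{15}
$$

*Step 1: lower bounds on the cost.* Take a feasible control with cost $J$. Its state has the form (3) with $r=\alpha v$, and

$$
\sup_t\|x(t)\|+\|b\|\le C(1+\sqrt J).
$$

Choose $\delta=\exp(-e^H)$ if $\gamma\ge1$, and $\delta=\delta_*$ if $\gamma<1$. Set $k=H-1-\log^*(1/\delta)$. Thus $k=\Lambda-3$ if $\gamma\ge1$, and $k=H-O(1)$ otherwise.

By (2), $\log^*(1/\delta_k)=H-1$, so $\rho<\delta_k\le\sqrt{\delta_k}$. Theorem 3 and (12) give

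$$
\big\|(s_k-x(1-\delta))^+\big\|\le C\sqrt\delta\,(1+\sqrt J). \tag{16}
$$

*Case $\gamma>1$.* We may assume $J\le V^*$. Use (16) in (14) at $t=1-\delta$, together with $Z\ge0$ and $\|Z(t)\|\le1$. This gives

$$
\big(1+\alpha(\gamma-1)\big)\|Z\|\sqrt J\ge s_k-C\sqrt\delta=s_\infty(1-\gamma^{-k})-C\sqrt\delta .
$$

Both $\alpha$ and $\sqrt\delta$ are $o(\gamma^{-\Lambda})$. Hence $J\ge V^*-C\gamma^{-\Lambda}$.

*Case $\gamma=1$.* We may assume $\sqrt J\le k$, so the right side of (16) is at most one. Here $s_k=k$ and $\mathbb Ex(t)=\mathbb E\int_0^tv\,ds-t\le\sqrt J$. Hence $\sqrt J\ge k-1=\Lambda-4$.

*Case $\gamma<1$.* By (16), $\gamma^{-k}\le s_k\le C(1+\sqrt J)$. Hence $J\ge c\gamma^{-2H}$.

*Step 2: a nearly feasible control for $\alpha=0$.* Now choose $\delta=1/H$ if $\gamma\ge1$, and $\delta=\delta_*$ if $\gamma<1$. Set $k=H+2-\log^*(1/\delta)$. Thus $k=\Lambda+2$ if $\gamma\ge1$, and $k=H+O(1)$ otherwise. Since $\log^*(1/\delta_k)=H+2>\log^*(e^{1/\rho})$,

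$$
\delta_k<e^{-1/\rho}. \tag{17}
$$

Let $(v^1,x^1)$ be the control and state constructed in Theorem 4 for $a=\xi=s_k$. The target is $\zeta(t)=\theta^{I(t)}(s_k)$. By (12),

$$
\theta^j(s_k)-\theta^{j+1}(s_k)=\gamma^{j-k}>0. \tag{18}
$$

It follows from (9) that $v^1\ge0$ and $x^1(1)\le s_k$. Also, (8) gives $\|v^1\|^2\le C\gamma^{-2k}\log(1/\delta)$.

Put

$$
v^0=v^1+s_k\bar v\ge0,\qquad x^0=x^1+s_k\bar x .
$$

By (13), this pair solves (1) with $\alpha=0$ and $u=0$, and $x^0(1)=x^1(1)$. From (8), (15) and (17),

$$
\|x^0(1)^-\|\le C\gamma^{-k}\sqrt{\delta_k}\le\rho/2. \tag{19}
$$

*Step 3: a feasible control for $(\alpha,\varepsilon)$.* Take $u=0$ and

$$
v=\begin{cases}
\dfrac{v^0}{1-\alpha},&\varepsilon\ge\alpha,\\[2mm]
\dfrac{v^0}{1-\alpha}+\dfrac1\alpha\,\mathbf 1_{(1-\delta_k,1]},&\varepsilon<\alpha.
\end{cases}
$$

Let $x$ be the corresponding solution of (1), and set $D=x-x^0$. Between jumps, $\dot D=(1-\alpha)v-v^0\ge0$. At a jump, $D$ becomes $\gamma D+\alpha v$. Since $D(0)=0$, we have $D\ge0$. If $\varepsilon\ge\alpha$, then $\varepsilon\ge\rho/2$, and feasibility follows from (19).

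Suppose $\varepsilon<\alpha$, and let $M$ be the number of jumps in $(1-\delta_k,1]$. At each of them $\alpha v\ge1$, so

$$
D(1)\ge\sum_{j=0}^{M-1}\gamma^j=-\theta^M(0).
$$

Once the counter reaches $k$, jumps are accepted only in this last interval. Hence $I(1)\le k+M$, and (18) gives

$$
x^0(1)\ge\theta^{k+M}(s_k)=\theta^M(0).
$$

Therefore $x(1)\ge0$ a.s., and the control is again feasible.

When the indicator term is present, $\alpha>\rho/2$, so its norm is at most $2\sqrt{\delta_k}/\rho\le\rho$ by (17). In both cases,

$$
\sqrt{V(\alpha,\varepsilon)}\le(1+2\rho)\|v^0\|+\rho. \tag{20}
$$

*Step 4: upper bounds on the cost.* Expanding the square,

$$
\|v^0\|^2=\frac{s_k^2+2s_k\,\mathbb E\int_0^1Zv^1dt}{\|Z\|^2}+\|v^1\|^2. \tag{21}
$$

*Case $\gamma>1$.* Apply (14) to $x^1$, with $\alpha=0$. Since $x^1(0)=s_k$ and $x^1(1)\le s_k$,

$$
\mathbb E\int_0^1Zv^1dt\le(s_\infty-s_k)\big(1-\mathbb EZ(1)\big).
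$$

We have $s_k^2+2s_k(s_\infty-s_k)\le s_\infty^2$ and $s_\infty-s_k=s_\infty\gamma^{-k}$. Also $s_k\ge1/\gamma$ and $\mathbb EZ(1)>0$. So (21) gives

$$
\|v^0\|^2\le V^*-c\gamma^{-k}+C\gamma^{-2k}\log H .
$$

The last term is $o(\gamma^{-k})$, because $k/H\to1$. By (15) and (20), $V(\alpha,\varepsilon)\le V^*-c'\gamma^{-\Lambda}$.

*Case $\gamma=1$.* Here $Z=1$ and $x^1(1)=k+\int_0^1v^1dt-N(1)\le k$. Thus $\mathbb E\int_0^1v^1dt\le1$, and

$$
\|v^0\|^2\le k^2+2k+C\log H\le(k+2)^2 .
$$

By (15) and (20), $\sqrt{V(\alpha,\varepsilon)}\le k+3=\Lambda+5$.

*Case $\gamma<1$.* We have $\|v^0\|\le s_k/\|Z\|+\|v^1\|\le C\gamma^{-H}$, and (20) completes the proof. $\square$

Taking $\varepsilon=0$ in Theorem 7 gives the exact dependence of the optimal cost on the constant $\alpha_2$ of (H₄), along a family of problems that all satisfy the assumptions of [5].

### 3.2. Failure of the Maximum Principle

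The backward formulation of [5] is not defined at $\alpha=0$, so we state its conclusion in Lagrangian form. For an optimal control $(u^*,v^*)$ with $\varepsilon=0$, it reads as follows.

(MP) There are $\nu\ge0$ and $\eta\in L^2(\mathcal F_1)$, not both zero, such that $\eta\ge0$, $\eta\,x^*(1)=0$, and $(u^*,v^*)$ minimizes $\nu J(u,v)-\mathbb E[\eta\,x(1)]$ over all $u,v\in\mathcal M^2$.

For $\alpha>0$, this is [5, Theorem 7], read with a single multiplier $\nu$ for the cost and combined with the duality identity (41) of that paper. The variable $\eta$ is the terminal value of the adjoint process.

For $\alpha=0$ and $R>0$, define the restricted dual value and the penalized value by

$$
\begin{aligned}
W_1(R)&=\sup_{\eta\ge0,\ \|\eta\|\le R}\ \inf_{u,v}\big\{J(u,v)-\mathbb E[\eta\,x(1)]\big\},\\
W_2(R)&=\inf_{u,v}\big\{J(u,v)+R\,\|x(1)^-\|^2\big\}.
\end{aligned}
$$

**Corollary 8.** *Let $\gamma>1$ and $\alpha=0$. Then (MP) fails at the unique optimal control. Moreover, for $p=1,2$,*

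$$
V^*-W_p(R)\asymp\gamma^{-(\log^*R-\log^*\log^*R)}\qquad(R\to\infty). \tag{22}
$$

*In particular, for small $\tau$, the inequality $V^*-W_p(R)\le\tau$ requires $\log^*R\ge\log_\gamma(1/\tau)-C$.*

*Proof.* By Lemma 6, $x^*(1)>0$. So (MP) would force $\eta=0$ and $\nu>0$. Then $(u^*,v^*)$ would minimize $J$ without constraints, which contradicts $V^*>0=J(0,0)$.

The set of multipliers in $W_1$ is convex and weakly compact. The Lagrangian is affine and weakly continuous in $\eta$, and convex and continuous in $(u,v)$. Under these conditions, Sion's minimax theorem [14] allows us to exchange the supremum and the infimum. Thus $W_1(R)=\inf_{u,v}\{J+R\|x(1)^-\|\}$, and for $p=1,2$,

$$
W_p(R)=\inf_{\varepsilon\ge0}\big\{V(0,\varepsilon)+R\varepsilon^p\big\}.
$$

The function $V(0,\cdot)$ is nonincreasing with values in $[0,V^*]$. Therefore, for $R\ge1$,

$$
V\big(0,(V^*/R)^{1/p}\big)\le W_p(R)\le V(0,R^{-2})+R^{-1}.
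$$

Replacing $R$ by a fixed positive power or multiple changes $\Lambda(R)$ by $O(1)$. Also $R^{-1}=o(\gamma^{-\Lambda(R)})$. So (22) follows from Theorem 7(i). The last assertion follows because $W_p$ is nondecreasing and $\Lambda(R)\le\log^*R$. $\square$

**Remark 9.** In Corollary 8, the constraints $x(1)\in K$ and $x(1)\in K_\infty=[s_\infty,\infty)$ have the same feasible controls. By (14), the second has the exact multiplier $\eta=2s_\infty Z(1)/\|Z\|^2$, with $\nu=1$. In this model, the maximum principle is therefore restored by replacing $K$ with $K_\infty$ before dualizing. Estimate (22) is the price of omitting that step.
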